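# Bayesian Selective Inference: The Exact Worst-Case Limits of Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a selective posterior can be calibrated, in the worst case over selection rules. Call a prior $g$-calibrated if, conditionally on selection, its equal-tailed $1-\alpha$ credible intervals have error probability at most $g(\alpha)$ for every parameter value and every $\alpha\le a$, where $g$ is non-decreasing and below $1/2$. Consider a normal model with known covariance, in any dimension and under any selection rule. We show that every proper prior can be given weight $w>0$ in a $g$-calibrated mixture whenever
$$w+\int_0^a \frac{d\alpha}{g(\alpha)}\le 1 .$$
If this inequality fails, so does the conclusion, for some selection rule on a single normal mean. If the integral alone exceeds one, some rule admits no calibrated prior, proper or improper. The obstruction also affects standard rules: after a two-sided test at five standard errors, no prior gives valid 90%, 95% and 99% intervals simultaneously. The existence proof is non-constructive. For a single normal mean we also give an explicit prior whose error is $O\{\alpha\log^b(1/\alpha)\}$, for any chosen $b>2$, uniformly over selection rules.

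## 1 Introduction

When the data decide which parameter is reported, exact error rates can be recovered by conditioning on that decision (Lee et al., 2016; Fithian et al., 2017). A Bayesian analysis can condition in the same way, but it also needs a prior. This paper determines how much of the frequentist guarantee the best prior can retain, in the worst case over selection rules.

We use the framework of Rasines and Young (2020). The data $Y$ have density $f(y;\theta)$, $\theta\in\Theta$, and a real quantity $\psi$ is reported with a known probability $p(y)$, called the selection function. Given selection, the density of the data is
$$f_S(y;\theta)=\frac{f(y;\theta)p(y)}{\varphi(\theta)},\qquad \varphi(\theta)=\int f(y;\theta)p(y)\,dy>0 .$$
A prior $\pi$ gives the selective posterior $\Pi(d\theta\mid y)\propto f_S(y;\theta)\pi(d\theta)$ (Yekutieli, 2012). Throughout, $\mathbb P_\theta$ and $\mathbb E_\theta$ are conditional on selection. Standard examples are an effect that has passed a significance test, the mean of the best of $m$ treatments, and a coefficient retained by the lasso.

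Rasines and Young (2020) proposed judging non-informative priors for these models by their coverage. They showed that the uniform prior is miscalibrated under one-sided truncation. As alternatives they put forward a data-dependent prior and the Jeffreys prior of the selective model, and they left frequentist guarantees for the latter open. They later showed that miscalibration under a fixed prior persists in large samples (Rasines and Young, 2023). This leaves a more basic question. Given a selection rule, possibly non-convex and with many nuisance parameters, is there any data-independent prior whose credible intervals can be trusted?

The answer is governed by the inequality in the abstract, which involves neither the dimension nor the selection probability. It implies, for instance, that errors of order $\alpha\log^b(1/\alpha)$ are attainable for all selection rules exactly when $b>1$. It also implies that the worst-case cost of calibration at $k$ equally spaced levels is the harmonic number $1+1/2+\dots+1/k$.

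Section 2 sets out the criterion and reviews earlier work. Section 3 states the existence theorem and its converse, and then treats two-sided tests, an explicit prior, and inference for the winner. Proofs are in the Appendix.

## 2 Bayes and calibration

We allow the target $\psi=\psi(\theta,y)$ to depend on the data, and assume that it is jointly measurable and continuous in $\theta$. The equal-tailed credible interval is
$$C_\alpha(y)=\{s:\ \Pi(\psi\le s\mid y)\ge\alpha/2,\ \ \Pi(\psi\ge s\mid y)\ge\alpha/2\}.$$
This is the usual closed interval between posterior quantiles, with no randomisation or smoothing.

Fix $a\in(0,1)$. A *tolerance* is a non-decreasing function $g:(0,a]\to(0,1/2)$, and its *cost* is
$$I(g)=\int_0^a\frac{d\alpha}{g(\alpha)}\in(0,\infty].$$
A prior, possibly improper, is *$g$-calibrated* if its selective posterior is almost surely proper and
$$\mathbb P_\theta\{\psi\notin C_\alpha(Y)\}\le g(\alpha)\qquad\text{for all }\theta\in\Theta,\ 0<\alpha\le a. \tag{1}$$
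The prior may depend on the model, the selection function, the target and $g$. It may not depend on the data or on $\alpha$. Thus (1) assesses a single posterior distribution at all levels at once.

Exact matching of posterior and confidence distributions for a scalar parameter essentially requires a location model (Lindley, 1958), a structure that selection generally destroys. The asymptotic theory begun by Welch and Peers (1963) rests on posterior normality, which also fails under selection.

The closest earlier results concern one level at a time. Müller and Norets (2016) used a fixed-point argument to show that, on a finite parameter space, some prior makes a $1-\alpha$ credible set a $1-\alpha$ confidence set. Duanmu et al. (2023) extended this to compact spaces, for suitably smoothed credible regions. In both cases the prior depends on $\alpha$.

Our existence proof builds on their idea of combining a fixed point with the fact that credible sets have correct coverage on average over the prior. We apply it to $1/g$, which plays the role of a p-to-e calibrator (Shafer et al., 2011; Vovk and Wang, 2021). To our knowledge, the resulting guarantee at all levels on non-compact spaces is new, as is the converse showing that the calibrator condition is forced, with its exact constant.

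## 3 Calibrated priors for selective inference

We need one regularity condition, imposed on the part of the sample space where selection can occur.

**Condition C.** The space $\Theta$ is a locally compact separable metric space. For almost every $y$, the function $\theta\mapsto f_S(y;\theta)$ is positive and continuous, and vanishes at infinity.

**Lemma 1.** *Condition C holds, for every selection function, in the following models.*

1. *$Y\sim N_d(\theta,\Sigma)$, with $\Sigma$ known and positive definite and $\Theta$ a closed subset of $\mathbb R^d$.*
2. *A random sample from a full exponential family with open natural parameter space, provided that the natural sufficient statistic of the sample has a Lebesgue density and at least one observation is not used for selection.*

The first case covers normal regression with known variance after any variable-selection algorithm. The second covers a normal mean with unknown variance under data splitting.

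**Theorem 1.** *Assume Condition C. Let $g$ be a tolerance and let $w>0$ satisfy $w+I(g)\le1$. For every probability measure $\pi_0$ on $\Theta$ there is a probability measure $\pi_1$ such that $w\pi_0+(1-w)\pi_1$ is $g$-calibrated.*

**Theorem 2.** *Let $Y\sim N(\theta,1)$ with $\theta\in\mathbb R$, and let $\psi=\theta$. Let $g$ be a tolerance, let $\pi_0$ be a probability measure on $\mathbb R$, and let $w\in[0,1]$ satisfy $w+I(g)>1$. There is a periodic union of intervals $E$ such that, under the selection rule $Y\in E$, no probability measure $\pi\ge w\pi_0$ is $g$-calibrated. If $I(g)>1$, then $E$ can be chosen so that no prior, proper or improper, is $g$-calibrated.*

The proofs are in Appendices A and B. Together the theorems describe a budget of one unit. The amount $I(g)$ is spent on coverage, and the remainder can be given to any prior that the analyst chooses. No more can be promised for all selection rules, and the worst case already occurs without nuisance parameters.

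The proof of Theorem 2 uses only that each of the two one-sided errors is at most $g(\alpha)$. The same budget therefore governs the requirement that upper and lower credible bounds be calibrated separately.

**Example 3.1.** Take $a=0.1$ and $g(\alpha)=\alpha\{2+\log(a/\alpha)\}^2$. Then $I(g)=1/2$, so any proper prior can keep half of its weight. More generally, for $b>1$ the function $\alpha\log^b(1/\alpha)$ is a tolerance of cost below one when $a$ is small. For $b\le1$, every constant multiple of it has infinite cost.

Often only a few levels matter.

**Corollary 1.** *Let $0=\alpha_0<\alpha_1<\dots<\alpha_k<1$, let $0<c<1/(2\alpha_k)$, and put*
$$c^*=\sum_{i=1}^k\frac{\alpha_i-\alpha_{i-1}}{\alpha_i}.$$
*If $c>c^*$ and Condition C holds, some proper prior satisfies $\mathbb P_\theta\{\psi\notin C_{\alpha_i}(Y)\}\le c\alpha_i$ for all $i$ and $\theta$. If $c<c^*$, there is a selection rule for one normal mean under which no prior does.*

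Indeed, the intervals are nested, so the requirement is (1) for the tolerance equal to $c\alpha_i$ on $(\alpha_{i-1},\alpha_i]$. Its cost is $c^*/c$.

For one level $c^*=1$, and for any two levels $c^*>1$. For the 99%, 95% and 90% intervals, $c^*=2.3$. For $\alpha_i=i\alpha_1$ we obtain $c^*=\sum_{i\le k}1/i$, the constant that Hommel (1983) and Benjamini and Yekutieli (2001) found for multiple testing under arbitrary dependence.

Data-dependent targets give two further uses of Theorem 1. Suppose first that several parameters are reported. Adjoin to the data an independent uniform variable that picks one of them at random. Then (1) bounds the expected proportion of non-covering intervals, which is the false coverage rate of Benjamini and Yekutieli (2005), under a single joint posterior.

Second, take $p\equiv1$ and let $\psi(\theta,y)$ be the mean corresponding to the largest observation. Then, under a suitable proper prior, the unadjusted posterior defended by Dawid (1994) satisfies (1) unconditionally.

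### 3.1 Inference after a two-sided test

The rule in Theorem 2 is built to be extremal. A similar obstruction arises for the rule $|Y|>t$, which is also lasso selection with one covariate. For $\gamma\in(0,1/2)$ write
$$\Lambda(\gamma)=\log\frac{1-\gamma}{\gamma},\qquad c_t(\gamma)=\frac{\{2t^2-\Lambda(\gamma)\}_+}{2t^2+\Lambda(\gamma)}.$$

**Proposition 1.** *Let $Y\sim N(\theta,1)$ with $\theta\in\mathbb R$, let $\psi=\theta$, and let $p(y)=\mathbf 1(|y|>t)$ with $t>0$. If some prior, proper or improper, is $g$-calibrated, then*
$$\int_0^a\Big\{\frac1{g(\alpha)}-1\Big\}\,c_t\{g(\alpha)\}\,d\alpha\le 2-a. \tag{2}$$

Letting $t\to\infty$ shows that a tolerance attainable for every threshold has $I(g)\le2$. Hence, up to a factor of two, the condition on $I(g)$ is already necessary for this family of rules.

The bound is also informative at finite thresholds. Suppose that the 99%, 95% and 90% intervals all had at least nominal coverage at every $\theta$. For $t\ge5$ the left side of (2) would be at least
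$$0.99\times0.831+0.76\times0.888+0.45\times0.915>1.909,$$
whereas the right side is $1.9$. So no prior has this property, although the frequentist conditional intervals are exact at all levels.

The selective Jeffreys prior is polynomially worse than the order allowed by Theorem 1.

**Proposition 2.** *In the model of Proposition 1, use the prior $\pi_J(\theta)=\mathrm{var}_\theta(Y)^{1/2}$. For $\alpha\le1/4$,*
$$\liminf_{t\to\infty}\ \sup_\theta\ \mathbb P_\theta\{\theta\notin C_\alpha(Y)\}\ge v_\alpha,$$
*where $v_\alpha$ is the $\alpha/2$ quantile of the $\mathrm{Beta}(3/2,1/2)$ distribution.*

Here $v_{0.05}>0.14$, and $v_\alpha\sim(3\pi\alpha/8)^{2/3}$ as $\alpha\to0$. Both propositions are proved in Appendix C.

### 3.2 An explicit prior for a selected normal mean

For a single mean, a closed formula comes within about one logarithmic factor of the optimal order. Let $\mu(\theta)=\mathbb E_\theta Y$, and let
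$$r(\theta,y)=\log\frac{\sup_{\theta'}f_S(y;\theta')}{f_S(y;\theta)}$$
be the selective log-likelihood ratio. For $b>2$ define the prior density
$$\pi_b(\theta)=\mathbb E_\theta\left[\,|Y-\mu(\theta)|\,\frac{e^{r(\theta,Y)}}{\{b+r(\theta,Y)\}^b}\right]. \tag{3}$$

**Theorem 3.** *Let $Y\sim N(\theta,1)$ with $\theta\in\mathbb R$, and let $\psi=\theta$. For every selection function, the selective posterior under $\pi_b$ is almost surely proper, and*
$$\mathbb P_\theta\{\theta\notin C_\alpha(Y)\}\le K_b\,\alpha\,\{b+\log(1/\alpha)\}^b$$
*for all $\theta$ and all $\alpha\in(0,1)$, where $K_b$ depends only on $b$.*

The proof is in Appendix D. Without selection, (3) is the uniform prior. Like the Jeffreys prior it measures the size of the score, but it gives much more weight to rare observations that would be well explained by another parameter value. The theorem concerns the order of the error; its constant is too large to be useful at conventional levels.

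### 3.3 Interval length and inference for the winner

Coverage would be of little value if it came from very long intervals. For linear targets, calibration itself limits the length.

Let $Y\sim N_d(\theta,I_d)$ and $\psi=\theta_1$. Any non-zero linear target under known covariance reduces to this case by a linear transformation and rescaling. Put $Z=(Y_2,\dots,Y_d)$, and let $D_\theta(z)$ be the essential supremum of the density of $Y_1$ given $Z=z$ and selection.

**Proposition 3.** *For every selection function, every $g$-calibrated prior, and all $\theta$, $\alpha\in(0,1)$, $\beta\in(0,a]$ and $\varepsilon>0$,*
$$\mathbb P_\theta\left\{\sup_{s\in C_\alpha(Y)}|s-\theta_1|\le\frac{D_\theta(Z)}{\varepsilon}\log\frac4{\alpha\beta}\right\}\ge1-g(\beta)-2\varepsilon .$$

The proof is in Appendix E. If $p$ is log-concave, as for polyhedral selection, then $D_\theta(z)\le\mathrm{var}_\theta(Y_1\mid Z=z)^{-1/2}$. This is because a log-concave density with unit variance is bounded by one (Lovász and Vempala, 2007, Lemma 5.5). The bound is then on the scale set by the conditional Fisher information for $\theta_1$.

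**Example 3.2.** Suppose that $m$ normal populations with unit variance are each sampled $n_1$ times, and that the apparent winner is sampled $n_2\ge1$ further times. Condition only on the identity of the winner, which gives the likelihood $L_1$ of Rasines and Young (2020).

For every $m$ and every tolerance with $I(g)<1$, Theorem 1 gives a proper prior on $\mathbb R^m$ that is $g$-calibrated for the winning mean. The standardised pooled mean of the winner contains a normal summand of variance $n_2/(n_1+n_2)$ that is independent of all the first-stage data. This bounds $D_\theta$. By Proposition 3, with probability at least $1-g(\beta)-2\varepsilon$, the credible interval lies within
$$\varepsilon^{-1}(2\pi n_2)^{-1/2}\log\{4/(\alpha\beta)\}$$
of the true value. Neither guarantee depends on $m$ or on the configuration of the means.

## 4 Discussion

In normal models with known covariance, a selective posterior can always be calibrated at all levels, to any tolerance of cost below one. In the worst case, no tolerance of cost above one can be met. The slack $1-I(g)$ is exactly the weight that can always be reserved for prior opinion.

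These results have limits. Criterion (1) bounds errors from above and permits overcoverage. The priors of Theorem 1 may have atoms, and we give no efficient method for computing them. Theorem 2 concerns the worst selection rule, and particular rules can allow much better calibration. We have not settled the boundary case $I(g)=1$ with $w=0$. An explicit counterpart of (3) in the presence of nuisance parameters is the most useful remaining problem.

## References

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.* 100, 71–81.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes 24, 211–220.

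Duanmu, H., Roy, D. M. and Smith, A. (2023). Existence of matching priors on compact spaces. *Biometrika* 110, 763–776.

Fithian, W., Sun, D. and Taylor, J. (2017). Optimal inference after model selection. arXiv:1410.2597.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biom. J.* 25, 423–430.

Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14, 132–137.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *J. R. Statist. Soc. B* 20, 102–107.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111, 1233–1241.

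Rasines, D. G. and Young, G. A. (2020). Bayesian selective inference: non-informative priors. arXiv:2008.04584.

Rasines, D. G. and Young, G. A. (2023). Local asymptotics of selection models with applications in Bayesian selective inference. arXiv:2311.08365.

Shafer, G., Shen, A., Vereshchagin, N. and Vovk, V. (2011). Test martingales, Bayes factors and p-values. *Statist. Sci.* 26, 84–101.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 175–186.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49, 1736–1754.

Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. R. Statist. Soc. B* 25, 318–329.

Yekutieli, D. (2012). Adjusted Bayesian inference for selected parameters. *J. R. Statist. Soc. B* 74, 515–541.

# Appendix

## A Proofs of Lemma 1 and Theorem 1

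### Proof of Lemma 1

In both cases the selective likelihood is proportional to $\exp\{\theta^Ts-A(\theta)\}$, where $s$ is a sufficient statistic and $A$ is the log-Laplace transform of an absolutely continuous measure.

In case 1, $A$ is finite on $\mathbb R^d$. In case 2, $A$ is finite on $\Theta$. It is infinite elsewhere, because each unused observation contributes the original cumulant function as a summand. So in both cases $A$ is lower semicontinuous on $\mathbb R^d$ and continuous on the open set where it is finite.

Almost every $s$ is interior to the convex hull of the support of the measure. For such an $s$ there are $c>0$ and finitely many balls of positive measure such that, for each $\theta$, the inequality $\theta^T(x-s)\ge c\|\theta\|$ holds for all $x$ in one of the balls. Hence $\theta^Ts-A(\theta)\to-\infty$ as $\|\theta\|\to\infty$. The sets on which the likelihood is at least a positive constant are therefore compact subsets of $\Theta$. ∎

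### Proof of Theorem 1

Define $\ell(v)=\lim_{u\downarrow v}1/g(u)$ for $0\le v<a$, and $\ell(v)=0$ for $v\ge a$. This function is non-increasing and right-continuous, and its integral is $I(g)$.

Let $\mathcal P$ be the set of measures $\pi\ge w\pi_0$ of total mass at most one. It is sequentially compact for vague convergence, that is, convergence of the integrals of continuous functions vanishing at infinity. By Condition C, every $\pi\in\mathcal P$ has a proper posterior for almost every $y$. Put
$$V_\pi(\theta,y)=2\min\big[\Pi\{\psi\le\psi(\theta,y)\mid y\},\ \Pi\{\psi\ge\psi(\theta,y)\mid y\}\big],$$
$$R(\theta,\pi)=\mathbb E_\theta\,\ell\{V_\pi(\theta,Y)\}.$$
The interval $C_\alpha(y)$ misses $\psi(\theta,y)$ exactly when $V_\pi(\theta,y)<\alpha$. For $\alpha\le a$ this implies $\ell(V_\pi)\ge1/g(\alpha)$. By Markov's inequality, it suffices to find $\pi\in\mathcal P$ with $R(\theta,\pi)\le1$ for all $\theta$. Normalising such a $\pi$ leaves the posterior unchanged and preserves $\pi\ge w\pi_0$.

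*Step 1: averaging.* If $\theta$ is drawn from the posterior, then $V_\pi(\theta,y)\le v$ has probability at most $v$. Since $\ell$ is non-increasing, the posterior mean of $\ell(V_\pi)$ is at most $I(g)$. Tonelli's theorem gives, for every probability measure $\pi\in\mathcal P$,
$$\int R(\theta,\pi)\,\pi(d\theta)\le I(g)\le1-w. \tag{4}$$

*Step 2: semicontinuity.* Suppose that $\theta_n\to\theta$ and that $\pi_n\to\pi$ vaguely in $\mathcal P$. Fix a $y$ for which Condition C holds. The product of $f_S(y;\cdot)$ with a bounded continuous function vanishes at infinity, and $\int f_S(y;\cdot)\,d\pi>0$. Hence the posteriors converge weakly, and so do the posterior laws of $\psi(\cdot,y)$.

By the portmanteau theorem, for every $\varepsilon>0$,
$$\limsup_n\Pi_n\{\psi\le\psi(\theta_n,y)\mid y\}\le\Pi\{\psi\le\psi(\theta,y)+\varepsilon\mid y\}.$$
Let $\varepsilon\downarrow0$ and argue likewise for the other tail. This gives $\limsup V_{\pi_n}(\theta_n,y)\le V_\pi(\theta,y)$. Because $\ell$ is non-increasing and right-continuous,
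$$\liminf_n\ell\{V_{\pi_n}(\theta_n,y)\}\ge\ell\{V_\pi(\theta,y)\}.$$
Also $f_S(y;\theta_n)\to f_S(y;\theta)$. Fatou's lemma yields
$$R(\theta,\pi)\le\liminf_nR(\theta_n,\pi_n). \tag{5}$$

*Step 3: finitely many constraints.* Let $\vartheta_1,\vartheta_2,\dots$ be dense in $\Theta$. For $\lambda$ in the probability simplex of $\mathbb R^n$, put
$$\pi_\lambda=w\pi_0+(1-w)\sum_{i\le n}\lambda_i\delta_{\vartheta_i},\qquad F_i=\{\lambda:R(\vartheta_i,\pi_\lambda)\le1\}.$$
The sets $F_i$ are closed by (5). By (4), $\sum_i\lambda_iR(\vartheta_i,\pi_\lambda)\le1$. So every $\lambda$ lies in some $F_i$ for which $\lambda_i>0$.

The lemma of Knaster et al. (1929) states that closed subsets of the simplex with this property have a common point. Hence some $\pi^{(n)}\in\mathcal P$ satisfies $R(\vartheta_i,\pi^{(n)})\le1$ for all $i\le n$.

*Step 4: the limit.* Let $\pi\in\mathcal P$ be a subsequential vague limit of $\pi^{(n)}$. Given $\theta$, choose $\theta_n\in\{\vartheta_1,\dots,\vartheta_n\}$ with $\theta_n\to\theta$. Then (5) gives $R(\theta,\pi)\le1$. ∎

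## B Proof of Theorem 2

### Two preliminary facts

For one normal mean, the posterior has the form
$$\Pi(d\theta\mid y)\propto e^{\theta y}\nu(d\theta),\qquad\nu(d\theta)=e^{-\theta^2/2}\varphi(\theta)^{-1}\pi(d\theta).$$
Suppose that the selection region is a union of non-degenerate intervals, unbounded in both directions. If the posterior is almost surely proper, the Laplace transform of $\nu$ is finite on all of $\mathbb R$, because its domain is convex. The formula then defines a posterior for every real $y$, and this posterior is stochastically increasing in $y$.

First, let $\pi$ be $g$-calibrated and let $\alpha\le a$. Then
$$\Pi\{(-\infty,\theta)\mid y_0\}<\alpha/2\quad\Longrightarrow\quad\mathbb P_\theta(Y\ge y_0)\le g(\alpha). \tag{6}$$
Indeed, every $\theta'<\theta$ lies below $C_\alpha(y)$ for all $y\ge y_0$. Thus $\mathbb P_{\theta'}(Y\ge y_0)\le g(\alpha)$, and we let $\theta'\uparrow\theta$.

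Second, for $y<y'$ and $s\ge0$,
$$\Pi\{[x+s,\infty)\mid y\}\le\frac{e^{-s(y'-y)}}{\Pi\{(-\infty,x]\mid y'\}}. \tag{7}$$
To see this, note that $\Pi(d\theta\mid y)\propto e^{-(\theta-x)(y'-y)}\Pi(d\theta\mid y')$. The exponential factor is at most $e^{-s(y'-y)}$ on $[x+s,\infty)$ and at least one on $(-\infty,x]$.

Both facts have mirror images for the opposite tail.

### Choice of the selection rule

For $0<\eta<a/4$ put
$$\kappa=\frac12\int_{4\eta}^a\Big\{\frac{1-\eta}{g(\alpha)}-1\Big\}d\alpha .$$
As $\eta\downarrow0$, $2\kappa\to I(g)-a$. We may therefore fix $\eta$ such that
$$2\kappa+(1-\eta)^2w>1-a+2\eta. \tag{8}$$
If $I(g)>1$, we choose $\eta$ so that (8) holds with $w$ replaced by zero.

For $L\ge4$ and $0<\delta\le1$, let $E$ be the union of the intervals $E_j=[jL-\delta,jL+\delta]$, $j\in\mathbb Z$. Let $J$ be the index of the interval containing $Y$. The function $\mathbb P_\theta(J\ge j)$ is increasing in $\theta$. By reflection symmetry it equals $1/2$ at $\theta=(j-\frac12)L$.

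Writing $d_k=|\theta-kL|$, we have, whenever $d_k\ge1$,
$$\frac{\mathbb P_\theta(J=k)}{\mathbb P_\theta(J=j)}\le\exp\Big\{\frac{(d_j+1)^2-(d_k-1)^2}2\Big\}.$$
Take $j$ to be the index nearest to $\theta/L$ and sum over the relevant $k$. It follows that, for $L$ large, uniformly in $j$ and $\delta\le1$,
$$\mathbb P_\theta(J\in\{j-1,j\})\ge1-\eta\quad\text{for }\theta\in[(j-1)L,jL], \tag{9}$$
$$\mathbb P_\theta(J=j)\ge1-\eta\quad\text{for }|\theta-jL|\le L/4. \tag{10}$$
Fix such an $L$, large enough also that $(4/a)e^{-L^2/8}\le\eta$ and $\pi_0([-L/4,L/4])\ge1-\eta$. The value of $\delta$ is chosen in Step 1 and does not depend on the prior.

Suppose that $\pi$ is $g$-calibrated. Define
$$M_j=\int\mathbb P_\theta(J=j)\,\pi(d\theta),\qquad \Pi_j(d\theta)=M_j^{-1}\mathbb P_\theta(J=j)\,\pi(d\theta).$$
Each $M_j$ lies in $(0,\infty)$, since the Laplace transform of $\nu$ is finite and continuous. The measure $\Pi_j$ is a mixture of the posteriors $\Pi(\cdot\mid y)$ over $y\in E_j$.

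### Step 1: the posterior is nearly constant on each interval

Take $x=(j+\frac12)L$ and $y'=(j+1)L-\delta$. Since $\mathbb P_x(Y\ge y')=1/2>g(a)$, (6) gives $\Pi\{(-\infty,x]\mid y'\}\ge a/2$.

For $y\in E_j$ we have $y'-y\ge L/2$. Thus (7) and its mirror image give
$$\Pi\{|\theta-jL|\ge L/2+s\mid y\}\le(4/a)e^{-sL/2},\qquad y\in E_j,\ s\ge0. \tag{11}$$
In particular,
$$\Pi_j\{|\theta-jL|\ge3L/4\}\le\eta. \tag{12}$$

For $y,\tilde y\in E_j$, the density of $\Pi(\cdot\mid\tilde y)$ with respect to $\Pi(\cdot\mid y)$ is proportional to $e^{(\theta-jL)(\tilde y-y)}$. Their total variation distance is therefore at most
$$\int\big(e^{2\delta|\theta-jL|}-1\big)\,\Pi(d\theta\mid y).$$
By (11), this tends to zero as $\delta\to0$, uniformly in $j$, in $y$ and in the calibrated prior. Fix $\delta$ so that it is at most $\eta/2$. Then $\Pi_j$ is within $\eta/2$ of $\Pi(\cdot\mid y)$ in total variation, for every $y\in E_j$.

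### Step 2: the tails lie near the neighbouring intervals

Let $q_j$ be the quantile function of $\Pi_j$, and put $u_0=a/2-\eta$. For $0<u\le u_0$,
$$\Pi\{(-\infty,q_j(u))\mid jL-\delta\}\le u+\eta/2<u+\eta.$$
Hence (6) gives
$$\mathbb P_{q_j(u)}(J\ge j)\le g(2u+2\eta)<1/2. \tag{13}$$
It follows that $q_j(u)<(j-\frac12)L$. Together with the mirror statement, this yields
$$\Pi_j\{|\theta-jL|\le L/2\}\le1-2u_0=1-a+2\eta. \tag{14}$$

Let $B_j$ be the open interval with endpoints $(j-\frac34)L$ and $(j-\frac12)L$. By (12), $q_j(u)\in B_j$ for $\eta<u\le u_0$. Using (9) and (13),
$$
\begin{aligned}
\int_{B_j}\mathbb P_\theta(J=j-1)\,\pi(d\theta)
&=M_j\int_{B_j}\frac{\mathbb P_\theta(J=j-1)}{\mathbb P_\theta(J=j)}\,\Pi_j(d\theta)\\
&\ge M_j\int_\eta^{u_0}\Big\{\frac{1-\eta}{g(2u+2\eta)}-1\Big\}du=\kappa M_j .
\end{aligned}\tag{15}
$$
Let $B_j'$ be the reflection of $B_j$ about $jL$. In the same way,
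$$\int_{B'_j}\mathbb P_\theta(J=j+1)\,\pi(d\theta)\ge\kappa M_j.$$

### Step 3: the contradiction

The sets $B_{j+1}$, $B'_{j-1}$ and $\{|\theta-jL|\le L/4\}$ are disjoint subsets of $\{|\theta-jL|\le L/2\}$. Integrate $\mathbb P_\theta(J=j)$ over them, and apply (10), (14) and (15). For every $j$ we obtain
$$(1-a+2\eta)M_j\ge\kappa(M_{j-1}+M_{j+1})+(1-\eta)\,\pi\{|\theta-jL|\le L/4\}. \tag{16}$$

If $\pi$ is a probability measure with $\pi\ge w\pi_0$, then $\sum_jM_j=1$. Summing (16) over $j$ gives
$$1-a+2\eta\ge2\kappa+(1-\eta)^2w,$$
which contradicts (8).

If $I(g)>1$ and $\pi$ is arbitrary, then $2\kappa>1-a+2\eta$. So (16) gives $2M_j>M_{j-1}+M_{j+1}$ for all $j\in\mathbb Z$. This is impossible, because a strictly concave sequence on $\mathbb Z$ cannot be everywhere positive. ∎

## C Proofs of Propositions 1 and 2

Let $h(x)=\phi(x)/\Phi(-x)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. We use the standard bounds $h(x)\ge x$ for all $x$, and $h(x)\le x+1/x$ for $x>0$. For $s>0$,
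$$\log\frac{\mathbb P_{-s}(Y<-t)}{\mathbb P_{-s}(Y>t)}=\int_{t-s}^{t+s}h(x)\,dx. \tag{17}$$

### Proof of Proposition 1

Let $\Pi_\pm=\Pi(\cdot\mid\pm t)$, which are well defined by the opening of Appendix B. Then
$$\Pi_-(d\theta)=c^{-1}e^{-2t\theta}\,\Pi_+(d\theta)$$
for some $c\in(0,\infty)$.

Let $q$ be the quantile function of $\Pi_+$. Take a point $u<a/2$ such that $g$ is continuous at $2u$, and put $\gamma=g(2u)$ and $\Lambda=\Lambda(\gamma)$. By (6), $\mathbb P_{q(u)}(Y>t)\le\gamma<1/2$. Thus $q(u)=-s$ for some $s>0$, and the expression in (17) is at least $\Lambda$.

We claim that $e^{2ts}\ge e^\Lambda c_t(\gamma)$. This is immediate if $\Lambda\ge2t^2$ or $2ts\ge\Lambda$. Otherwise $s<\Lambda/(2t)<t$, and (17) gives
$$\Lambda\le2ts+\log\frac{t+s}{t-s}\le2ts+\log\frac{2t^2+\Lambda}{2t^2-\Lambda},$$
which proves the claim.

Write $K$ for the left side of (2). Since $e^\Lambda=1/\gamma-1$,
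$$c\,\Pi_-(\theta<0)\ge\int_0^{a/2}e^{-2tq(u)}\,du\ge K/2 .$$
We have also shown that $\Pi_+(\theta<0)\ge a/2$. The mirror statement is $\Pi_-(\theta>0)\ge a/2$, so $c(2-a)\ge K$.

Exchanging the roles of $\Pi_+$ and $\Pi_-$ gives $c^{-1}(2-a)\ge K$. One of $c$ and $c^{-1}$ is at most one, so $K\le2-a$. ∎

### Proof of Proposition 2

Put $\theta=x/(2t)$ and $v=v(x)=e^x/(1+e^x)$. For fixed $x$, as $t\to\infty$, (17) and symmetry give $\mathbb P_\theta(Y>t)\to v$. Also $|Y|/t\to1$ in mean square, so
$$\pi_J(\theta)/t\to2\{v(1-v)\}^{1/2}.$$
The likelihood at the boundary point $y=t$, defined by continuity from the right, is $\mathbb P_\theta(Y>t)\,h(t-\theta)$. Therefore the unnormalised posterior density of $x$ at $y=t$ satisfies
$$t^{-2}\pi_J(\theta)\,\mathbb P_\theta(Y>t)\,h(t-\theta)\to2v^{3/2}(1-v)^{1/2}. \tag{18}$$
Since $dx=dv/\{v(1-v)\}$, the limit is a $\mathrm{Beta}(3/2,1/2)$ kernel in $v$.

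For $x\le0$ and $t\ge1$, (17) gives $\mathbb P_\theta(Y>t)\le e^x$. Both $h(t-\theta)/t$ and $\pi_J(\theta)/t\le(\mathbb E_\theta Y^2)^{1/2}/t$ are bounded by a constant times $1+|x|$. So the left side of (18) is dominated on $x\le0$ by an integrable function.

Apply dominated convergence to the numerator of the posterior probability and Fatou's lemma to its denominator. For $x\le0$ this gives
$$\limsup_{t\to\infty}\Pi\{(-\infty,x/(2t)]\mid t\}\le F\{v(x)\},$$
where $F$ is the $\mathrm{Beta}(3/2,1/2)$ distribution function.

For $\alpha\le1/4$ we have $v_\alpha<1/2$. Choose $x$ with $v(x)<v_\alpha$. For large $t$, the point $x/(2t)$ then lies below $C_\alpha(y)$ for every $y>t$, and this event has probability tending to $v(x)$. Let $v(x)\uparrow v_\alpha$. ∎

## D Proof of Theorem 3

Let $\mathcal D$ be the interior of the convex hull of the support of $Y$, so that $Y\in\mathcal D$ almost surely. Write the selective likelihood as $e^{\theta y-A(\theta)}$, which defines $r(\theta,y)$ for all $y\in\mathcal D$. We use three standard properties of this exponential family:

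- The mean $\mu$ increases from $\mathbb R$ onto $\mathcal D$.
- The function $r(\cdot,y)$ is strictly convex, has derivative $\mu(\theta)-y$, vanishes at $\mu^{-1}(y)$, and tends to infinity in both directions.
- The function $r(\theta,\cdot)$ is convex and vanishes at $\mu(\theta)$.

Put $\omega(k)=(b+k)^{-b}$ for $k\ge0$. Then $\omega$ is decreasing and $e^k\omega(k)$ is increasing. Since $b>2$, both of the constants
$$c_0=\int_0^\infty\omega(k)\,dk,\qquad c_1=\int_0^\infty(1+k)\omega(k)\,dk$$
are finite.

The measure $N(dx)=e^{r(\theta,x)}\mathbb P_\theta(Y\in dx)$ does not depend on $\theta$. It is the maximised-likelihood measure of Shtarkov (1987). Chernoff's bound states that
$$\mathbb P_\theta(Y\ge y)\le e^{-r(\theta,y)}\qquad\text{for }y\ge\mu(\theta). \tag{19}$$
Hence $\mathbb P_\theta\{Y\ge\mu(\theta),\,r(\theta,Y)>s\}\le e^{-s}$. Writing $e^r=1+\int_0^re^s\,ds$, we get
$$N\{x\ge\mu(\theta):r(\theta,x)\le k\}\le1+k. \tag{20}$$
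Both bounds have mirror images to the left of $\mu(\theta)$.

*Step 1: the normalising constant.* Fix $y\in\mathcal D$. For $j>0$ let $T_j=[\theta_1,\theta_2]=\{\theta:r(\theta,y)\le j\}$. By (3),
$$\pi_b(\theta)=\int|\partial_\theta r(\theta,x)|\,\omega\{r(\theta,x)\}\,N(dx).$$
For $k>0$, let $\theta^-(x,k)<\theta^+(x,k)$ be the two roots of $r(\theta,x)=k$. A change of variable gives
$$\int_{T_j}\pi_b(\theta)\,d\theta=\int_0^\infty\omega(k)\big[N\{x:\theta^-(x,k)\in T_j\}+N\{x:\theta^+(x,k)\in T_j\}\big]dk.$$

If $\theta^-(x,k)\in T_j$, then $x>\mu(\theta_1)$, and one of the following holds:

- $\mu(\theta_1)<x\le y$, in which case $r(\theta_1,x)\le j$;
- $y<x\le\mu(\theta_2)$, in which case $r(\theta_2,x)\le j$;
- $x>\mu(\theta_2)$, in which case $r(\theta_2,x)\le k$.

By (20) and its mirror image, these values of $x$ have total $N$-measure at most $2(1+j)+(1+k)$. The same bound holds for $\theta^+$. Therefore
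$$\int e^{-r(\theta,y)}\pi_b(\theta)\,d\theta=\int_0^\infty e^{-j}\int_{T_j}\pi_b(\theta)\,d\theta\,dj\le8c_0+2c_1=:c. \tag{21}$$
In particular, the posterior is proper.

*Step 2: the tails.* Let $H(\theta;y)=\mathbb P_\theta(Y\ge y)$, which increases from zero to one in $\theta$. Its derivative is
$$\partial_\theta H=\mathbb E_\theta[\{Y-\mu(\theta)\}\mathbf 1(Y\ge y)]=\mathbb E_\theta[\{\mu(\theta)-Y\}\mathbf 1(Y<y)].$$
Use the first expression if $y\ge\mu(\theta)$, and the second otherwise. On the event concerned, $r(\theta,Y)\ge r(\theta,y)$. Since $e^k\omega(k)$ is increasing,
$$\pi_b(\theta)\ge e^{r(\theta,y)}\,\omega\{r(\theta,y)\}\,\partial_\theta H.$$
By (19) and its mirror image, $r(\theta,y)\le-\log u$, where $u=\min(H,1-H)$. Thus
$$e^{-r(\theta,y)}\pi_b(\theta)\ge\omega(-\log u)\,\partial_\theta H.$$

Integrate this over either tail and use (21). Both posterior tail probabilities at $\theta$ are at least
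$$\frac1c\int_0^u\omega(-\log v)\,dv\ge\frac{u\,\omega(-\log u)}{2c}.$$
The last inequality holds because $\omega(-\log v)\ge(v/u)\,\omega(-\log u)$ for $v\le u$.

Consequently, $\theta\notin C_\alpha(y)$ implies $u<c\alpha\{b+\log(1/u)\}^b$. Either $u\le\alpha$, or $\log(1/u)<\log(1/\alpha)$. In both cases
$$u\le\max(1,c)\,\alpha\{b+\log(1/\alpha)\}^b.$$
Under $\mathbb P_\theta$, the variable $u$ is uniform on $(0,1/2)$. The theorem follows with $K_b=2\max(1,c)$. ∎

## E Proof of Proposition 3

Fix $\theta$ and $z$. The posterior is proportional to $e^{\vartheta^Ty}\nu(d\vartheta)$ for a fixed measure $\nu$, and we use this formula wherever it can be normalised. The values of $y_1$ for which this is possible form an interval. On that interval the marginal posteriors of $\psi$ are exponential tilts of one another. They are therefore stochastically increasing in $y_1$ and satisfy (7).

It follows that
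$$A_z=\{y_1:\theta_1\in C_\beta(y_1,z)\}$$
is an interval. By calibration, $\mathbb P_\theta(Y_1\in A_Z)\ge1-g(\beta)$.

If $D_\theta(z)=\infty$ the stated bound holds trivially, so assume that it is finite and put $\Delta=\varepsilon/D_\theta(z)$. The points of $A_z$ within distance $\Delta$ of an endpoint have conditional probability at most $2\varepsilon$.

For any other $y_1\in A_z$, we have $y_1+\Delta\in A_z$. Hence $\Pi(\psi\le\theta_1\mid y_1+\Delta,z)\ge\beta/2$, and (7) gives
$$\Pi(\psi\ge\theta_1+s\mid y_1,z)\le(2/\beta)e^{-s\Delta}.$$
The right side is below $\alpha/2$ whenever $s>\Delta^{-1}\log\{4/(\alpha\beta)\}$, which bounds the upper end of $C_\alpha(y)$. The point $y_1-\Delta$ bounds the lower end in the same way. ∎
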